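# A MULTIPLIER RULE FOR WAVE FUNCTIONS OF PRESCRIBED DENSITY

Claude

*Autonomous unpublished manuscript*

Goldstine's multiplier rule [1] applies to an operator-valued side condition whose differential can be completed to an invertible operator. Lusternik's [2] asks only that the differential be onto. This paper treats a problem in which neither requirement can be met, and in which the multiplier is the main object of interest. It is the constrained search of Levy and Lieb [3]: to minimize the energy of an $N$-electron wave function whose one-particle density $\rho$ is prescribed. Formally the multiplier is a potential, and the Euler–Lagrange equation is Schrödinger's equation. Whether the potential exists is the pure-state form of the $v$-representability problem of density functional theory [4].

We prove the multiplier rule for this problem in $\mathbb R^3$ and on a three-dimensional torus. We assume that $\rho$ is positive, and that $U=\Delta\sqrt\rho/\sqrt\rho$ and the pair interaction are uniformly locally square integrable. Then every local minimizer is an eigenfunction for a potential of the same class, unique up to a constant. For Coulomb forces the potential differs from $U$ by a bounded function (Theorem 1). For the same densities, every Slater determinant of least kinetic energy solves the Kohn–Sham equations (Theorem 2). Among positive densities that vary by a bounded factor over unit distances, the condition on $U$ is also necessary (Theorem 3). The eigenfunction need not be a ground state, and §6 shows that this cannot be improved. Densities with zeros or Gaussian tails are not covered.

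The rule was used formally by Freed and Levy and by Perdew and Levy [5]. In finite-dimensional models it follows at regular densities from the ordinary Lagrange theorem [6]. Exact representability is known for the convex problem with mixed states on a lattice [7] and on a circle [8]. In three dimensions there are approximate results [9], and a local result near the densities of gapped Kohn–Sham systems [10]. There is also a Coulomb density that no non-interacting ground-state ensemble in the usual class of potentials reproduces [11]. I know of no earlier proof of the rule for pure states in the three-dimensional continuum, where the problem is not convex and duality does not supply the multiplier.

We penalize the constraint, as in McShane's proof of the elementary rule [12], and regard the conditional amplitude of Hunter [13] as a nearly sphere-valued map into a Hilbert space. Section 2 adapts the combination of stability with Bochner's identity used for harmonic maps by Schoen and Uhlenbeck and by Karpukhin and Stern [14, 15]. It shows that large approximate multipliers must bind a particle tightly. Section 4 turns such a bound state into an admissible variation of negative energy, restoring the density by a transport in the manner of Moser [16].

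**1. Notation and hypotheses.** Let $X$ be $\mathbb R^3$ or a flat three-dimensional torus. After a dilation the torus may be supposed as large as we please. Put
$$\|g\|_*=\sup_a\|g\|_{L^2(B(a,1))},$$
and let $L^2_{ul}$ be the class where this is finite. The classes $L^p_{ul}$ and $H^k_{ul}$ are defined likewise. All potentials are real.

Fix $N\ge2$ and a number $q\ge1$ of spin states. Let $\mathfrak M$ consist of the antisymmetric elements of $H^1(X^N;(\mathbb C^q)^{\otimes N})$. We also view $\Psi\in\mathfrak M$ as a function of its first variable with values in $\mathfrak H=L^2(X^{N-1};(\mathbb C^q)^{\otimes N})$. The norm in $\mathfrak H$ is written $|\cdot|$, and the real part of the inner product $(\cdot,\cdot)$. Put $W=\sum_{i<j}w(x_i-x_j)$ and
$$\rho_\Psi(x)=N|\Psi(x)|^2,\qquad E(\Psi)=\int_{X^N}|\nabla\Psi|^2+W|\Psi|^2,\qquad H(v)=-\Delta+W+\sum_i v(x_i).$$
Our hypotheses are these.

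(A) The interaction $w$ is even and belongs to $L^2_{ul}$.

(B) The function $\rho$ is continuous and positive, $\int\rho=N$, and $\rho(x)\le C\rho(y)$ for $|x-y|\le1$.

(C) $\sqrt\rho\in H^2_{loc}$, and $U=\Delta\sqrt\rho/\sqrt\rho$ belongs to $L^2_{ul}$.

(D) The function $\Psi_0\in\mathfrak M$ has density $\rho$. For some $d>0$ it minimizes $E$ among the $\Psi\in\mathfrak M$ with $\rho_\Psi=\rho$ and $\|\Psi-\Psi_0\|_{H^1}\le d$.

The inequality in (B) follows from (C) by Harnack's inequality. Normalized finite sums $\sum c_je^{-\alpha_j|x-a_j|}$, with $c_j,\alpha_j>0$, satisfy (B) and (C) in $\mathbb R^3$.

Sobolev's inequality on unit balls gives, for every $\eta>0$,
$$\|gz\|\le\|g\|_*(\eta\|\Delta z\|+C_\eta\|z\|),\qquad \int|g||z|^2\le\|g\|_*(\eta\|\nabla z\|^2+C_\eta\|z\|^2).\tag{1.1}$$
This applies in each variable separately. So for $v\in L^2_{ul}$ the operator $H(v)$ is bounded below and self-adjoint on $H^2$, with form domain $H^1$.

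By (B), (C) and the interior estimate for $\Delta$, we have $\|\sqrt\rho\|_{H^2(B(a,2))}\le C\rho(a)^{1/2}$. Hence $\sqrt\rho\in H^2(X)$, $\rho$ is bounded, and $b=\nabla\log\sqrt\rho$ lies in $H^1_{ul}\subset L^6_{ul}$. Since $U=\operatorname{div}b+|b|^2$, functions $\Phi=\sqrt\rho\,u$ and $\Phi'=\sqrt\rho\,u'$ in $H^1(X;\mathfrak H)$ satisfy
$$\int(\nabla\Phi,\nabla\Phi')+U(\Phi,\Phi')=\int\rho\,(\nabla u,\nabla u').\tag{1.2}$$

A bounded subset of $\mathfrak M$ on which $\int\rho_\Psi^2/\rho$ is bounded is precompact in $L^2$. Indeed, Schwarz's inequality makes the densities uniformly small at infinity in $L^1$, and Rellich's theorem applies. There are determinants of density $\rho$ in $\mathfrak M$: take the orbitals $(\rho/N)^{1/2}e^{ij\theta}$, $1\le j\le N$, where $\theta/2\pi$ is the distribution function of one coordinate under $\rho/N$. Thus, as in [3], the minimum
$$F(\rho)=\min\{E(\Psi):\Psi\in\mathfrak M,\ \rho_\Psi=\rho\}$$
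is attained.

The classical rules do not apply on $\mathfrak M$ for any choice of target space. Suppose that $\Psi\mapsto\rho_\Psi$ were of class $C^1$ into a Banach space of functions, with surjective differential at $\Psi_0$. By [2] it would be open there, so $\rho-t\rho_\Xi$ would be a density for each $\Xi\in\mathfrak M$ and small $t>0$. Then every $\rho_\Xi$ would be bounded, which is false in three dimensions.

Nevertheless there are no abnormal multipliers.

LEMMA 1.1. *If $g$ is real and measurable and $\sum_i g(x_i)\Psi_0=0$, then $g=0$.*

The function $u_0=(N/\rho)^{1/2}\Psi_0$ belongs to $H^1_{loc}(X;\mathfrak H)$ and has norm one. Let $P_t$ be multiplication in $\mathfrak H$ by the indicator of $\{\sum_{j\ge2}g(x_j)<-t\}$. Then $|P_tu_0(x)|$ is the indicator of $\{g>t\}$. Being in $H^1_{loc}$, it is constant. This holds for all $t$, so $g$ is constant, and $Ng=0$. ∎

LEMMA 1.2. *Let $\Psi\in\mathfrak M\cap H^2$ and $H(v)\Psi=Z$, where $\|v\|_*+\|w\|_*\le K$. If $\rho_\Psi$ and $\rho_Z$ are at most $\kappa$ on $B(a,4)$, then*
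$$\|\Psi\|_{H^2(B(a,2)\times X^{N-1})}\le C_K\,\kappa^{1/2}.$$

Test the equation with $\chi(x_1)^2\Psi$, where $\chi$ is a cutoff supported in $B(a,4)$ and equal to one on $B(a,3)$. By (1.1), $\|\nabla(\chi\Psi)\|^2\le C\kappa$. For a cutoff $\chi'$ between $B(a,2)$ and $B(a,3)$ it follows that $\|H(v)(\chi'\Psi)\|^2\le C\kappa$. Now use (1.1) again. ∎

Finally, let $B$ be a unit ball. The imbeddings $H^1(B)\subset L^6$ and $H^2(B)\subset C^{1/2}$ hold for Hilbert-valued functions. They show that $H^2(B)$ is closed under products, and that
$$\|g(x_1)Z\|_{H^1(B\times X^{N-1})}\le C\|g\|_{H^k(B)}\|Z\|_{H^{3-k}(B\times X^{N-1})},\qquad k=1,2.\tag{1.3}$$

**2. A lemma of Liouville type.** In this section $\mathfrak H$ may be any Hilbert space. For a potential $V$ and a Hilbert-valued function $\xi$, write
$$I(\xi)=\int|\nabla\xi|^2-V|\xi|^2.$$

LEMMA 2.1. *For each $K$ there is a $\delta>0$ with the following property. Let $T\ge0$ be self-adjoint in $\mathfrak H$, and let $u:\mathbb R^3\to\mathfrak H$ satisfy $\|u\|_{H^2_{ul}}+\|Tu\|_*\le K$. Suppose that, for some $\varepsilon>0$,*
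$$\varepsilon V=1-|u|^2,\qquad \|V\|_*=1,\qquad \|-\Delta u+Tu-Vu\|_*\le\delta.$$
*Then the inequality $-\Delta-V\ge-\delta$ fails in $L^2(\mathbb R^3)$.*

Suppose that it holds with $\delta=L^{-4}$. We reach a contradiction for large $L$. All constants depend only on $K$, and $B_r=B(0,r)$.

After a translation, $\|V\|_{L^2(B_1)}\ge\frac12$. The function $u$ is bounded and uniformly Hölder continuous, so $\varepsilon\le C$. Also $T^{1/2}u$ is bounded in $H^1_{ul}$, because $\|T^{1/2}\nabla z\|^2\le\|\Delta z\|\|Tz\|$. Put
$$G=-\Delta u+Tu-Vu,\qquad g=(u,\nabla u)=-\tfrac\varepsilon2\nabla V.$$
For compactly supported Hilbert-valued $\xi\in H^1$ we have $I(\xi)\ge I(|\xi|)\ge-\delta\|\xi\|^2$.

Let $\chi$ be a cutoff between $B_L$ and $B_{2L}$ with $|\nabla\chi|\le2/L$. We test the equation three times. Each time, the terms containing $G$ or $\delta$ are at most $C\delta L^3=C/L$.

First test with $\chi^2u$. Since $V|u|^2=V-\varepsilon V^2$, and $\int\chi^2V\le\int|\nabla\chi|^2+\delta\int\chi^2\le CL$, we obtain
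$$\int_{B_L}|\nabla u|^2+|T^{1/2}u|^2+\varepsilon V^2\le CL.\tag{2.1}$$
The same estimate holds on $B_{2L}$.

Next test with $\chi^2Tu$. This gives
$$I(\chi T^{1/2}u)+\int\chi^2|Tu|^2\le\int|\nabla\chi|^2|T^{1/2}u|^2+C/L\le C/L.$$

Last, test with $-\operatorname{div}(\chi^2\nabla u)$. The term in $T$ is $\int\chi^2|T^{1/2}\nabla u|^2\ge0$, and differentiating $V$ contributes $-\int\chi^2\nabla V\cdot g$. Thus
$$I(\chi\nabla u)+\frac2\varepsilon\int\chi^2|g|^2\le\int|\nabla\chi|^2|\nabla u|^2+C/L\le C/L.$$

For $\xi=\chi\nabla u$ write $\partial_i\xi=\beta_i\xi+S_i$, with $\beta_i$ real and $(S_i,\xi)=0$. Take $\beta=0$ where $\xi=0$. Then $I(\xi)=I(|\xi|)+\int|S|^2$, and the last two estimates yield
$$\int|S|^2+\chi^2|g|^2+\chi^2|Tu|^2\le C/L.\tag{2.2}$$
By (2.1) and (2.2), $\|\nabla(\chi\varepsilon V)\|^2\le C/L$. Sobolev's inequality makes $1-|u|^2$ small in $L^6(B_L)$. By Hölder continuity, $|u|^2\ge\frac12$ on $B_2$ when $L$ is large.

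On $B_2$ we have $\Delta u=\sum_i\beta_i\partial_iu+\sum_i(S_i)_i$ and $|\beta||\nabla u|\le|\nabla^2u|$. Therefore
$$|\nabla u|\,|(\Delta u,u)|\le|\nabla^2u||g|+C|\nabla u||S|.$$
Combine this with (2.2) and the identity
$$V|u|^2=-(\Delta u,u)+(Tu-G,u)=|\nabla u|^2-\operatorname{div}g+(Tu-G,u).\tag{2.3}$$
The result is $\int_{B_2}|V||\nabla u|\le CL^{-1/2}$. Since $V\in L^2$ and $\nabla u\in L^6$, we also have $\int_{B_2}|V||\nabla u|^3\le C$. Hence $\int_{B_2}|V||\nabla u|^2\le CL^{-1/4}$.

Multiply (2.3) by $\zeta^2V$, where $\zeta$ is a cutoff between $B_1$ and $B_2$, and integrate. As $\nabla V\cdot g\le0$,
$$\tfrac18\le\int\zeta^2V^2|u|^2\le\int\zeta^2V|\nabla u|^2+2\zeta V\nabla\zeta\cdot g+\zeta^2V(Tu-G,u)\le CL^{-1/4}.$$
This is false for large $L$. ∎

**3. The penalized problem.** Assume (A)–(D). On the ball $\|\Psi-\Psi_0\|_{H^1}\le d$ of $\mathfrak M$ consider
$$J_\varepsilon(\Psi)=\langle\Psi,H(U)\Psi\rangle+\|\Psi-\Psi_0\|^2+\frac1{2\varepsilon}\int\frac{(\rho_\Psi-\rho)^2}{\rho}.$$
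Brackets denote quadratic forms. No normalization is imposed on $\Psi$.

LEMMA 3.1. *The functional $J_\varepsilon$ has a minimizer $\Psi_\varepsilon$, and $\Psi_\varepsilon\to\Psi_0$ in $H^1$ as $\varepsilon\to0$.*

For large $c$ the form of $H(U)+c$ is the square of an equivalent Hilbert norm on $\mathfrak M$. Existence therefore follows from the compactness noted in §1 and Fatou's lemma.

Since $J_\varepsilon(\Psi_\varepsilon)\le\langle\Psi_0,H(U)\Psi_0\rangle$, every sequence $\varepsilon\to0$ has a subsequence along which $\Psi_\varepsilon$ converges, weakly in $H^1$ and strongly in $L^2$, to some $\Psi_*$ of density $\rho$. Moreover $E(\Psi_*)+\|\Psi_*-\Psi_0\|^2\le E(\Psi_0)$. By (D), $\Psi_*=\Psi_0$. The equivalent norms then converge, so the convergence is strong. ∎

For small $\varepsilon$ the minimizer is thus interior. We drop its subscript and put
$$\sigma=\rho_\Psi,\qquad u=(N/\rho)^{1/2}\Psi,\qquad V=\frac{1-|u|^2}\varepsilon,\qquad \tau[\Xi](x)=2N(\Psi(x),\Xi(x)).$$
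Here $|u|^2=\sigma/\rho$, and $\tau[\Xi]$ is the first variation of the density.

LEMMA 3.2. *For small $\varepsilon$ we have $|u|^2\le N+1$ and $\Psi\in H^2$. Moreover*
$$H(U-V)\Psi=\Psi_0-\Psi,\tag{3.1}$$
$$\langle\Xi,H(U-V)\Xi\rangle+\|\Xi\|^2+\frac1{2\varepsilon}\int\frac{\tau[\Xi]^2}\rho\ge0\qquad(\Xi\in\mathfrak M).\tag{3.2}$$

The $\Xi\in\mathfrak M$ with $\int\rho_\Xi^2/\rho<\infty$ form a linear space $\mathfrak D$. It contains $\Psi$ and the antisymmetric test functions. For $\Xi\in\mathfrak D$, the function $J_\varepsilon(\Psi+t\Xi)$ is a polynomial in $t$. Its linear term gives (3.1) tested against $\Xi$, and its quadratic term gives (3.2).

Let $p=|u|$ and $\theta=(1-\sqrt{N+1}/p)_+$. Since $p|\nabla\theta|\le|\nabla u|$, formula (1.2) shows that $\Xi=\sum_i\theta(x_i)\Psi$ belongs to $\mathfrak D$. Testing with it, and using symmetry and (1.2), we get
$$\int\rho\Big[(\nabla u,\nabla(\theta u))+\theta\,a_x(u(x))-\theta Vp^2+\theta\,(u-u_0,u)\Big]=0.$$
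Here $a_x$ is the form of $\sum_{j\ge2}(-\Delta_j+(U-V)(x_j))+W$ with $x_1=x$ held fixed. By (1.1) and $V\le1/\varepsilon$, it is bounded below by $-C-(N-1)/\varepsilon$, uniformly in $x$.

The first term of the integrand is nonnegative because $\theta$ increases with $p$. The last is nonnegative because $|u_0|=1$. The other two together are at least
$$\theta p^2\Big(\frac{p^2-N}\varepsilon-C\Big)\ge\theta p^2\Big(\frac1\varepsilon-C\Big).$$
Hence $\theta=0$ for small $\varepsilon$.

Now $V$ is bounded, and $\tau[\Xi]^2\le4(N+1)\rho\rho_\Xi$. Both conditions therefore extend from $\mathfrak D$ to $\mathfrak M$ by density, and (3.1) puts $\Psi$ in $H^2$. ∎

**4. The multiplier rule.** Everything depends on showing that $\|V\|_*$ stays bounded as $\varepsilon\to0$. Until the end of Lemma 4.4 we suppose instead that $\|V\|_*\to\infty$ along a sequence.

The norm $\|R^{-2}V(\cdot/R)\|_*$ is continuous in $R$ and tends to zero as $R\to\infty$. Choose $R=R_\varepsilon>1$ to make it equal to one. Covering a unit ball by $CR^3$ balls of radius $1/R$ gives $\|V\|_*\le CR^2$. In particular $R\to\infty$.

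LEMMA 4.1. *The functions $R^{-2}V$ tend to zero weakly in $L^2_{loc}$.*

Let $g$ be the weak limit of a subsequence. For an antisymmetric test function $\Xi$, equation (3.1) shows that $\int V\tau[\Xi]$ is bounded. The functions $\tau[\Xi]$ have supports in a fixed compact set and converge in $L^2$ to $2N(\Psi_0,\Xi)$. Dividing by $R^2$ and passing to the limit gives $\sum_ig(x_i)\Psi_0=0$. By Lemma 1.1, $g=0$. ∎

We now dilate by the factor $R$, keeping the same letters. Wave functions become $R^{-3N/2}\Psi(\cdot/R)$ and densities become $R^{-3}\rho(\cdot/R)$. Each of $U,V,w$ is transformed like $R^{-2}V(\cdot/R)$, and $\varepsilon$ becomes $R^2\varepsilon$. Then
$$\varepsilon V=1-|u|^2,\qquad\|V\|_*=1,\qquad\|U\|_*+\|w\|_*+\|b\|_{H^1_{ul}}\le CR^{-1/2},\tag{4.1}$$
and $\rho(x)\le C\rho(y)$ for $|x-y|\le5R$. Conditions (3.1) and (3.2) persist, with a factor $R^{-2}$ before $\Psi_0-\Psi$ and before $\|\Xi\|^2$. Constants below are independent of $R$ and $\varepsilon$.

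Lemma 1.2 gives
$$\|\Psi\|_{H^2(B(a,2)\times X^{N-1})}\le C\rho(a)^{1/2}.\tag{4.2}$$
Since $(\rho(a)/\rho)^{1/2}$ is bounded in $H^2(B(a,2))$, it follows that
$$\|u\|_{H^2_{ul}}+\sum_{j\ge2}\|\Delta_ju\|_*\le C.\tag{4.3}$$

LEMMA 4.2. *There are constants $\gamma,\ell>0$ such that, for large $R$, some real $f$ supported in a ball $B(a_0,\ell)$ satisfies*
$$\|f\|=1,\qquad\|f\|_{H^1}\le C,\qquad I(f)\le-\gamma.$$

Let $0<\gamma<\frac12$. Choose a real test function $\omega$, supported in a ball $B(0,\ell)$, with $\|\omega\|=1$ and $\|\nabla\omega\|^2\le\gamma$. Its translates satisfy
$$\int I(\omega(\cdot-a)z)\,da=I(z)+\|\nabla\omega\|^2\|z\|^2.$$
Suppose that no normalized $f$ supported in a ball of radius $\ell$ has $I(f)\le-\gamma$. Then $-\Delta-V\ge-2\gamma$ on $X$. If $X$ is a torus, the same holds for the periodic extension to $\mathbb R^3$.

The operator $T=\sum_{j\ge2}(-\Delta_j-V(x_j)+2\gamma)$ is then nonnegative, and (3.1) becomes
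$$-\Delta u+Tu-Vu=2b\cdot\nabla u-\Big(W+\sum_{j\ge2}U(x_j)\Big)u+2\gamma(N-1)u+R^{-2}(u_0-u).$$
By (1.1), (4.1) and (4.3), the right side has $\|\cdot\|_*$ norm at most $C(\gamma+R^{-1/2})$. Also $\|u\|_{H^2_{ul}}+\|Tu\|_*\le K$, with $K$ independent of $\gamma$. For a sufficiently small fixed $\gamma$ and all large $R$, this contradicts Lemma 2.1. So $f$ exists, and its $H^1$ bound follows from $I(f)<0$ and (1.1). ∎

The next lemma takes the place of the invertibility hypothesis in the classical rule. It solves the linearized constraint at the cost of one power of $R$.

LEMMA 4.3. *Suppose $|u|^2\ge\frac12$ everywhere. If $h\in H^1_0(B(a,R))$ is real and $\int h=0$, there is a $\Xi\in\mathfrak M$ with*
$$\tau[\Xi]=h,\qquad\|\Xi\|_{H^1}\le CR\,\rho(a)^{-1/2}\|h\|_{H^1}.$$

On the unit ball, Bogovskii's right inverse of the divergence [17] acts on functions of mean zero, and is bounded from $L^2$ to $H^1_0$ and from $H^1_0$ to $H^2_0$. By scaling, there is a field $Z\in H^2_0(B(a,R))$ with $\operatorname{div}Z=h$ and $\|Z\|_{H^2}\le CR\|h\|_{H^1}$. Put $Y=Z/\sigma$ and
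$$\Xi=\sum_i\Big(Y(x_i)\cdot\nabla_i+\tfrac12\operatorname{div}Y(x_i)\Big)\Psi.$$
On each unit ball $B$ meeting $B(a,R)$, the function $\sigma/\rho(a)$ is bounded in $H^2(B)$ and bounded away from zero. So $\|Y\|_{H^2(B)}\le C\rho(a)^{-1}\|Z\|_{H^2(B)}$. Summing (1.3) over a covering by unit balls, and using (4.2), gives the stated estimate.

Finally, $2\operatorname{Re}(\overline\Psi\cdot\Xi)=\sum_i\operatorname{div}_i(Y(x_i)|\Psi|^2)$ on $X^N$. Integration over $x_2,\dots,x_N$ gives $\tau[\Xi]=\operatorname{div}(\sigma Y)=h$. ∎

LEMMA 4.4. *The original potentials $V$ are bounded in $L^2_{ul}$ as $\varepsilon\to0$.*

We construct a variation violating (3.2). Fix $N$ points of the undilated space at mutual distances greater than $4$. After dilation, the balls of radius $R$ about them are disjoint, and at most one meets $B(a_0,R)$. Let $a_1,\dots,a_{N-1}$ be centers of balls that do not. Since the original density is bounded, $\rho(a_0)\le C\rho(a_j)$.

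Fix a real normalized test function $\zeta$ on the unit ball, and let $\zeta_j=R^{-3/2}\zeta((x-a_j)/R)$. For $m\in\mathbb Z^3$ with $|m|\le R^{5/6}$, put
$$\varphi_0=f,\qquad\varphi_1=e^{im\cdot(x-a_1)/R}\zeta_1,\qquad\varphi_j=\zeta_j\quad(j\ge2).$$
These have disjoint supports. Let $\Xi_m$ be their normalized determinant, with all spins in the first state.

Lemma 4.1 says, after dilation, that $\int V\zeta_j^2\to0$. Also $\|\nabla\varphi_j\|^2\le CR^{-1/3}$ for $j\ge1$. Hence, uniformly in $m$,
$$\|\Xi_m\|_{H^1}\le C,\qquad\langle\Xi_m,H(U-V)\Xi_m\rangle=\sum_jI(\varphi_j)+O(R^{-1/2})\le-\gamma+o(1).\tag{4.4}$$

Let $\psi$ be the corresponding spin component of $\Psi$, and define
$$t_j(y_j)=\sqrt{N!}\int\overline{\psi(y_0,\dots,y_{N-1})}\,\prod_l\varphi_l(y_l)\prod_{l\ne j}dy_l.$$
For real $\alpha$ we have $\tau[e^{i\alpha}\Xi_m]=\sum_jh_j$, where $h_j=2\operatorname{Re}(e^{i\alpha}t_j)$ is compactly supported in $B(a_j,R)$.

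By (1.3) and (4.2), the function $P=f(y_0)\psi$ has $H^1$ norm at most $C\rho(a_0)^{1/2}$. So does $\int P\,dy_0$, since $\ell$ is fixed. For $j\ge1$ we have $|\varphi_j|+|\nabla\varphi_j|\le CR^{-3/2}$, and therefore
$$\|t_j\|_{H^1}\le CR^{-3/2}\rho(a_0)^{1/2}.$$

For $t_0$, apply Bessel's inequality in the variable $y_1$, on a cube of side $2\pi R$. It gives
$$\sum_m\|t_0\|_{H^1}^2\le CR^3\|\zeta_1\|_\infty^2\|P\|_{H^1}^2\le C\rho(a_0).$$
There are at least $cR^{5/2}$ admissible values of $m$. Choose one for which $\|t_0\|_{H^1}$ is least. All the $t_j$ have the same integral, so we may then choose $\alpha$ to make
$$\int h_j=0,\qquad\|h_j\|_{H^1}\le CR^{-5/4}\rho(a_j)^{1/2}\qquad(0\le j<N).\tag{4.5}$$

Suppose first that $\varepsilon\ge1/R$. For $\Xi=e^{i\alpha}\Xi_m$, the last term of (3.2) is at most $CR^{-3/2}$. By (4.4), condition (3.2) fails for large $R$.

Suppose instead that $\varepsilon<1/R$. Then $\|1-|u|^2\|_*<1/R$, and (4.3) gives $|u|^2\ge\frac12$ for large $R$. Lemma 4.3 and (4.5) provide $\Xi'_j$ with $\tau[\Xi'_j]=h_j$ and $\|\Xi'_j\|_{H^1}\le CR^{-1/4}$. The variation
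$$\Xi=e^{i\alpha}\Xi_m-\sum_j\Xi'_j$$
has $\tau[\Xi]=0$. The forms of $H(U-V)$ are uniformly bounded on $H^1$, so $\Xi$ still satisfies (4.4). Again (3.2) fails. ∎

We return to the original variables.

THEOREM 1. *Under (A)–(D), $\Psi_0$ belongs to $H^2$, and there is exactly one $v\in L^2_{ul}$ such that*
$$\Big(-\Delta+\sum_{i<j}w(x_i-x_j)+\sum_iv(x_i)\Big)\Psi_0=0.$$
*If in addition $|w(x)|\le C(1+|x|^{-1})$, then $v-\Delta\sqrt\rho/\sqrt\rho$ is bounded.*

By Lemma 4.4, a subsequence of the potentials $U-V$ converges weakly in $L^2_{loc}$ to some $v\in L^2_{ul}$. Pass to the limit in (3.1) against test functions, as in Lemma 4.1. This gives $H(v)\Psi_0=0$ in the sense of forms, and hence $\Psi_0\in H^2$. Uniqueness is Lemma 1.1.

For the last assertion write $u$ for $u_0$ and $V$ for $U-v$. Lemma 1.2 again gives (4.3). Put
$$T=c+\sum_{j\ge2}(-\Delta_j+v(x_j))+\sum_{2\le i<j}w(x_i-x_j),$$
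with $c$ so large that $T\ge1-\frac12\sum_{j\ge2}\Delta_j$. With $W_1=\sum_{j\ge2}w(x-x_j)$, the equation reads
$$-\Delta u+Tu=G,\qquad G=(V+c)u+2b\cdot\nabla u-W_1u.$$
Let $\mu=|\nabla u|+|T^{1/2}u|$. Then $\mu\ge1$ and $\mu\in L^6_{ul}$. Hardy's inequality in the variables $x_j$ gives $|W_1u|\le C\mu$.

Take the inner product of the equation with $u$, and recall that $|u|=1$. We find
$$V+c=|\nabla u|^2+|T^{1/2}u|^2+(W_1u,u).$$
So $|V|\le C\mu^2$ and $|G|\le C(\mu^2+|b|\mu)$.

In $\mathbb R^3$ the inverse of $-\Delta+T$ has kernel $e^{-|x|\sqrt T}/4\pi|x|$. The function $u$, extended periodically if necessary, is the convolution of this kernel with $G$. To see this, apply the inverse to a cutoff of $u$ and remove the cutoff. Since $T\ge1$, it follows that
$$\mu\le k*|G|,\qquad k(x)=C|x|^{-2}e^{-|x|/2}.$$
The kernel $k$ decays exponentially and belongs to $L^p$ for $1\le p<3/2$. From $G\in L^3_{ul}$, Young's inequality gives $\mu\in L^p_{ul}$ for all finite $p$. Then $G\in L^4_{ul}$, so $\mu$ is bounded. Hence $V$ is bounded. ∎

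**5. Slater determinants.** The problem of Kohn and Sham [4] restricts the search to determinants. In terms of the orbitals it has Goldstine's form, with one pointwise side condition and finitely many numerical ones. The first-order rule is then elementary, and the work lies in bounding the multiplier. We use two known facts about maps into the unit sphere of $\mathbb R^n$, $n\ge4$.

(i) If $z\in H^1(\Omega;\mathbb R^n)$ has boundary values of unit length, where $\Omega$ is a ball or spherical shell, there is a sphere-valued map with the same boundary values and at most $C_n$ times the Dirichlet energy [18].

(ii) A locally energy-minimizing map from $\mathbb R^3$ to the sphere, with energy $O(r)$ on $B(0,r)$, is constant [14].

THEOREM 2. *Assume (B) and (C). The kinetic energy attains its minimum among Slater determinants of density $\rho$. Every minimizer is the determinant of $N$ orthonormal eigenfunctions of an operator $-\Delta+v_s$, where $v_s-\Delta\sqrt\rho/\sqrt\rho$ is bounded.*

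Existence follows from the compactness argument of §1, applied to the orbitals. For a minimizer put $u=(\varphi_1,\dots,\varphi_N)/\sqrt\rho$. This is a map into the unit sphere of $(\mathbb C^q)^N$, a space of real dimension at least four. It minimizes $\int\rho|\nabla u|^2$ subject to $\Gamma(u)=1$, where $\Gamma$ is the Gram matrix of the components in $L^2(\rho)$.

Consider the variations $(u+t\eta)/|u+t\eta|$, with $\eta$ a test function. The derivatives of $\Gamma$ along them fill the space of traceless Hermitian matrices. Otherwise some traceless Hermitian $\Lambda\ne0$ would satisfy $\Lambda u=(\Lambda u,u)u$ almost everywhere. The argument of Lemma 1.1 would place $u$ in one eigenspace of $\Lambda$, contrary to the linear independence of the orbitals.

Fix $\eta_1,\dots,\eta_{N^2-1}$ whose derivatives form a basis. The elementary Lagrange rule, applied to these and one arbitrary further variation, gives a Hermitian $\Lambda$, independent of that variation, such that
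$$-\Delta u=2b\cdot\nabla u+\Lambda u+Vu,\qquad V=|\nabla u|^2-(\Lambda u,u).\tag{5.1}$$
It remains to prove that $\nabla u$ is bounded. We can then take $v_s=U-V$ and diagonalize $\Lambda$ by a unitary change of orbitals.

Let $u'$ be sphere-valued and equal to $u$ outside a small ball $B(a,r)$. Then $|\Gamma(u')-1|\le C\rho(a)r^3$. The function
$$t\mapsto\Gamma\big((u'+t\cdot\eta)/|u'+t\cdot\eta|\big)$$
has uniformly bounded second derivatives near zero. Its differential at zero depends continuously on $u'$ in $L^2(\rho)$. So the constraint can be restored with $|t|\le C\rho(a)r^3$. If $u'$ has no more energy than $u$, this costs at most $C|t|$. Since $\log\rho$ is uniformly Hölder continuous on unit balls, we obtain in all cases
$$D(r):=\int_{B(a,r)}|\nabla u|^2\le(1+Cr^{1/2})\int_{B(a,r)}|\nabla u'|^2+Cr^3.\tag{5.2}$$
Here and below the estimates are uniform in $a$.

By (i), inequality (5.2) holds, with a constant factor, for comparison maps that are not sphere-valued. Take $u-\chi(u-c)$, with $\chi$ a cutoff and $c$ a constant. Hole filling and Gehring's lemma, as in [19], give for some $p>2$
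$$D(r/2)\le Cr^{-2}\int_{B(a,r)}|u-c|^2+Cr^3,\qquad\Big(r^{-3}\int_{B(a,r/2)}|\nabla u|^p\Big)^{2/p}\le Cr^{-3}D(r)+C.\tag{5.3}$$

We claim that $D(r)/r\to0$ uniformly. If $r_j\to0$, the maps $u_j=u(a_j+r_j\,\cdot)$ are bounded in $W^{1,p}_{loc}$. A subsequence converges in $L^2_{loc}$ to a sphere-valued map $u_\infty$ whose energy grows at most linearly.

This limit is locally minimizing. Given a competitor on a ball, join it to $u_j$ across a thin shell by interpolating between $u_\infty$ and $u_j$ and applying (i). Use (5.2), let $j\to\infty$, and then shrink the shell. The energy in the shell tends to zero by the $W^{1,p}$ bound. By (ii), $u_\infty$ is constant, and the first part of (5.3) proves the claim.

Let $z$ be harmonic in $B(a,r/2)$, with the boundary values of $u$. Then $|u-z|\le2$, and the mean of $|u-z|^2$ is at most $CD(r)/r=o(1)$. Testing (5.1) with $u-z$ gives
$$\int|\nabla(u-z)|^2\le\int(|\nabla u|^2+2|b||\nabla u|+C)\,|u-z|\le o(1)D(r)+Cr^3.$$
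For the first term we used Hölder's inequality and (5.3). For the second we used Sobolev's inequality and $\|b\|_{L^3(B(a,r))}=o(1)$.

It follows that $D(\vartheta r)\le(C\vartheta^3+o(1))D(r)+Cr^3$ for $\vartheta\le\frac12$. Iteration gives $D(r)\le Cr^{5/2}$. By (5.1) and $b\in L^6_{ul}$, we then have $\int_{B(a,r)}|\Delta u|\le Cr^{9/4}$. Thus $\int_{B(a,1)}|a-y|^{-2}|\Delta u(y)|\,dy$ is uniformly bounded. Since $u$ is bounded, the Newtonian representation bounds $\nabla u$. ∎

**6. Consequences and an example.** The multiplier rule characterizes the densities of eigenfunctions within the class (B).

THEOREM 3. *Assume (A) and (B). Then $\rho$ is the density of an antisymmetric eigenfunction of $H(v)$ for some $v\in L^2_{ul}$ if and only if (C) holds. In particular, on the torus a continuous positive $\rho$ of integral $N$ is such a density, with $v\in L^2$, if and only if $\rho\in H^2$.*

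For sufficiency, apply Theorem 1 to a minimizer. For necessity, Lemma 1.2 bounds $\rho/\rho(a)$ in $H^2(B(a,1))$, uniformly in $a$. By (B) this function is bounded away from zero. Its square root is therefore bounded in $H^2(B(a,1))$ as well, which gives (C). ∎

The criterion does not involve $w$. A density satisfying (B) and (C) can thus be held fixed, as the density of a pure eigenstate, at every strength of the interaction. For Coulomb forces, Theorems 1 and 2 show that $v_s-v$ exists and is bounded. This difference is the Hartree-exchange-correlation potential of the two constrained searches.

We next justify, in this class, the principle of Perdew and Levy [5] that stationary densities of the energy functional belong to stationary states. For a smooth compactly supported field $Y$, let $\rho_t$ be the image of $\rho$ under its flow.

COROLLARY 6.1. *Assume (A)–(C), and let $v_0\in L^2_{ul}$. Suppose that, for every $Y$, the function $F(\rho_t)+\int v_0\rho_t$ has derivative zero at $t=0$. Then every minimizer for $F(\rho)$ is an eigenfunction of $H(v_0)$.*

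Let $\Psi_0$ be a minimizer and $v$ its multiplier. Transport $\Psi_0$ unitarily by the flow in every variable. The result has density $\rho_t$, and it differs from $\Psi_0$ by $O(t)$ in $H^1$, because $\Psi_0\in H^2$. Since $H(v)\Psi_0=0$, we get
$$F(\rho_t)+\int v\rho_t\le Ct^2,$$
with equality at $t=0$. The left side has derivative $-\int(v-v_0)\operatorname{div}(\rho Y)$ there, and this must vanish. By approximation we may take $\rho Y$ to be any test field. Hence $v-v_0$ is constant. ∎

Finally, "eigenfunction" cannot be replaced by "ground state" in these theorems. The following example is of the kind found by Levy [20] and Lieb [3]. In $\mathbb R^3$ take $N=2$, $q=1$, $w=0$, and
$$\rho=\frac{e^{-2|x|}}\pi+\frac{|x|^2e^{-|x|}}{96\pi}.$$
This satisfies (B) and (C). It is the mean density of the three normalized determinants formed from $e^{-|x|}$ and $x^je^{-|x|/2}$, $j=1,2,3$. All three are ground states for the potential $-2/|x|$.

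Suppose that a ground state $\Psi$ of some $H(v)$, with $v\in L^2_{ul}$, had density $\rho$. Its kinetic energy would be at most the mean of theirs, so it would also be a ground state for $-2/|x|$. It would then be the determinant of the lowest orbital and a function $\varphi$ in the second eigenspace, with $|\varphi|^2=|x|^2e^{-|x|}/96\pi$. Since $\varphi(0)=0$, we would have $\varphi=(c\cdot x)e^{-|x|/2}$ for some $c\in\mathbb C^3$. But this function vanishes on a line, a contradiction. So $\rho$ is the density of no pure ground state, although by Theorem 1 every minimizer of its constrained search is an eigenfunction.

---

[1] H. H. Goldstine, *A multiplier rule in abstract spaces*, Bull. Amer. Math. Soc. 44 (1938).

[2] L. A. Lusternik, Mat. Sbornik 41 (1934); L. M. Graves, *Some mapping theorems*, Duke Math. J. 17 (1950).

[3] M. Levy, Proc. Nat. Acad. Sci. USA 76 (1979); E. H. Lieb, *Density functionals for Coulomb systems*, Int. J. Quantum Chem. 24 (1983). See also M. Lewin, E. H. Lieb and R. Seiringer, arXiv:1912.10424.

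[4] P. Hohenberg and W. Kohn, Phys. Rev. 136 (1964), B864; W. Kohn and L. J. Sham, Phys. Rev. 140 (1965), A1133.

[5] K. F. Freed and M. Levy, J. Chem. Phys. 77 (1982); J. P. Perdew and M. Levy, Phys. Rev. B 31 (1985).

[6] See C.-C. Wang, J. Liebert, M. Penz and C. Schilling, *Unified framework for functional theories of quantum systems*, arXiv:2606.06676.

[7] J. T. Chayes, L. Chayes and M. B. Ruskai, J. Stat. Phys. 38 (1985).

[8] S. M. Sutter, M. Penz, M. Ruggenthaler, R. van Leeuwen and K. J. H. Giesbertz, *Solution of the v-representability problem on a one-dimensional torus*, arXiv:2312.07225.

[9] L. Garrigue, *Building Kohn–Sham potentials for ground and excited states*, arXiv:2101.01127.

[10] *Local well-posedness of Kohn–Sham inversion on closed manifolds*, arXiv:2612.46419.

[11] OpenAI, *A Coulomb ground-state density without Kohn–Sham ensemble representation*, preprint (2026), github.com/openai/math.

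[12] E. J. McShane, *The Lagrange multiplier rule*, Amer. Math. Monthly 80 (1973).

[13] G. Hunter, Int. J. Quantum Chem. 9 (1975). The formula for the potential used in Theorem 1 goes back to M. Levy, J. P. Perdew and V. Sahni, Phys. Rev. A 30 (1984).

[14] R. Schoen and K. Uhlenbeck, *Regularity of minimizing harmonic maps into the sphere*, Invent. Math. 78 (1984).

[15] M. Karpukhin and D. Stern, *Existence of harmonic maps and eigenvalue optimization in higher dimensions*, arXiv:2207.13635.

[16] J. Moser, *On the volume elements on a manifold*, Trans. Amer. Math. Soc. 120 (1965).

[17] See G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations*, §III.3.

[18] R. Hardt, D. Kinderlehrer and F.-H. Lin, *Stable defects of minimizers of constrained variational principles*, Ann. Inst. H. Poincaré Anal. Non Linéaire 5 (1988).

[19] M. Giaquinta and E. Giusti, *On the regularity of the minima of variational integrals*, Acta Math. 148 (1982).

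[20] M. Levy, *Electron densities in search of Hamiltonians*, Phys. Rev. A 26 (1982).
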